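# Message Dimension Versus Convergence Time in Stationary Nash Equilibrium Seeking Under Edge Agreements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how much agents with time-invariant update rules must transmit to solve a two-coalition zero-sum game under edge agreements on digraphs. The existing algorithm sends an estimate of the whole coalition over every link. We consider convex–concave games in which rivals are coupled smoothly and allies are coupled only by agreements of at most $r$ rows, with matrices known at both ends. We construct a protocol that sends $\max\{2r,\lceil r\rho\rceil\}$ numbers per link, where $\rho$ is a cut ratio of the network. On directed cycles this is $2r$, whatever their size. If $\rho\ge2$ and the strategy dimension is at least $r$ times the maximum degree, no time-invariant protocol that is linear, or continuous and globally asymptotically stable, can send fewer. Short messages cost time. On a directed cycle with an even number $m$ of agents, every linear time-invariant protocol with $q$ numbers per link and polynomially bounded amplitude and noise gain has averaged convergence time $\Omega(m+rm^2/(q\log^2m))$ on a family of quadratic games. Our protocol attains $O(m+rm^2/q)$ on that family for every $q\ge2r$.**

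***Index Terms*—Directed graphs, edge agreements, lower bounds, message dimension, Nash equilibrium.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p_i\in\mathbb R^d$ | Strategy of agent $i$. |
| $x,\ y,\ p=\mathrm{col}(x,y)$ | Strategies of coalition $\mathcal V_1$, of coalition $\mathcal V_2$, and of both. |
| $m$ | Size of $\mathcal V_1$. |
| $r$ | Bound on the number of rows of an agreement. |
| $q$ | Number of reals sent on a link in one step. |
| $\rho$ | Cut ratio of the network. |

## I. Introduction

In distributed equilibrium seeking, agents with private costs compute a Nash equilibrium by exchanging messages with their neighbors. Whether such a method scales depends on the length of the messages and on the number of steps.

Zero-sum games between two networks were studied in [1] and [2], where the members of each network agree on a common strategy. Edge agreements [3], [4] replace this consensus by one linear constraint for each pair of neighbors. Lei et al. [5] combined the two settings and allowed directed communication. In their algorithm, each of the $m$ members of a coalition transmits an estimate of all $m$ strategies, that is, $md$ numbers.

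On undirected graphs, $O(d)$ numbers per link suffice for optimization under edge agreements [4], because the two ends of an agreement can answer each other. On a one-way link, the answer has to travel around the network. Methods for digraphs therefore keep copies of the whole decision vector [6], or spread each variable over a subgraph that connects the agents who need it [7]. On a directed cycle, both approaches put order $m$ variables on a link. For streams of data, even network coding cannot remove this congestion [8].

Several kinds of lower bounds are known. The dimension of message spaces is a classical subject in economics [9], and cuts limit the rank of linear time-invariant networks [10], but these results do not bound time. The round bounds of [11] for affine constraints leave the message size free, while [12] limits bandwidth for stochastic optimization with a common decision variable. The quadratic bound of [13] concerns averaging with one scalar state per agent. To our knowledge, neither the least message dimension for edge agreements nor its cost in time has been determined.

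We address both questions for stationary (time-invariant) protocols with arbitrary finite memory. Our contributions are the following.

1) We give a protocol with message dimension $q_0=\max\{2r,\lceil r\rho\rceil\}$ for convex–concave games in which allies are coupled only by agreements and rivals are coupled smoothly. Individual costs may be nonsmooth. It converges from every initial state, and its averages have an explicit $O(1/k)$ bound from the zero state. Its main device lets every agent on a directed cycle send a number backward while each link carries a single number forward.

2) We prove that $q_0$ is optimal among linear protocols and among continuous globally asymptotically stable ones, provided that $\rho\ge2$ and $d$ is at least $r$ times the maximum degree.

3) For a family of quadratic games on even directed cycles, we show that the best averaged convergence time with $q\ge 2r$ is $m+rm^2/q$, up to a factor $O(\log^2m)$. This holds among linear protocols with polynomially bounded amplitude and noise gain.

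Some ingredients are borrowed. The local update combines the primal-dual method of multipliers [14], analyzed through passivity as in [15], with the reflected gradient of [16]. Decentralized integral control goes back to [17]. The degree argument is in the spirit of [18]. The time bound is related to Bode-type limitations [19] and to bounds on the multiplicity of a zero of a polynomial at one [20].

Section II collects preliminaries, and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI lists what remains open. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For a sequence $v$, we write $\Delta v(k)=v(k+1)-v(k)$ and $\bar v(k)=\frac1k\sum_{l=1}^kv(l)$. The gain of a linear system is its induced $\ell_2$ norm. A matrix is Schur if its eigenvalues lie in the open unit disk.

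### B. Graph Theory

An edge $(j,i)$ of a digraph lets $i$ receive from $j$. Self-loops are ignored. A *pair* is a set $\{i,j\}$ joined by at least one edge, and it is *one-way* if it is joined by exactly one. The largest number of pairs containing a vertex of $\mathcal G$ is $\deg\mathcal G$.

For a nonempty proper vertex set $S$, let $\mathrm{out}(S)$ count the edges leaving $S$, and let $\mathrm{cut}(S)$ count the pairs with exactly one end in $S$. The *cut ratio* of a strongly connected digraph is
$$\rho(\mathcal G)=\max_S\frac{\mathrm{cut}(S)}{\mathrm{out}(S)}\ge1 .$$
If all pairs are one-way, comparing $S$ with its complement gives $\rho(\mathcal G)\ge2$.

*Lemma 1 (Hoffman; see [21, Ch. 11]):* Give each edge nonnegative integer lower and upper bounds, the former not exceeding the latter. Suppose that, for every $S$, the sum of the lower bounds entering $S$ is at most the sum of the upper bounds leaving $S$. Then some multiset of simple directed cycles covers each edge a number of times lying between its bounds.

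### C. Stable Fixed Points

*Lemma 2 (See [22]):* If $z_0$ is an asymptotically stable fixed point of a continuous map $\mathcal F:\mathbb R^n\to\mathbb R^n$, then $I-\mathcal F$ has Brouwer degree one at $0$ on every sufficiently small ball around $z_0$.

## III. Problem Setup

Coalitions $\mathcal V_1$ and $\mathcal V_2$, with $2\le|\mathcal V_2|\le|\mathcal V_1|=m$, communicate over digraphs $\mathcal G_1$ and $\mathcal G_2$. Each agent also observes the strategies of some rivals. Coalition $\mathcal V_1$ minimizes and $\mathcal V_2$ maximizes
$$U(x,y)=\sum_{i\in\mathcal V_1}h_i(p_i)-\sum_{i\in\mathcal V_2}h_i(p_i)+\psi(x,y).\tag{1}$$
Each pair $e=\{i,j\}$ of $\mathcal G_1$ or $\mathcal G_2$ carries an edge agreement
$$\mathrm{res}_e(p):=A_e(p_i-p_j)-b_e=0\tag{2}$$
with at most $r\le d$ rows, possibly none. Both ends know $A_e$, and $i$ knows $b_e$. We write $j(e)$ for the other end and $\mathrm{res}(p)$ for the stacked residuals.

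*Assumption 1:* $\mathcal G_1$ and $\mathcal G_2$ are strongly connected. We put $\rho=\max\{\rho(\mathcal G_1),\rho(\mathcal G_2)\}$.

*Assumption 2:* Each $h_i:\mathbb R^d\to\mathbb R$ is convex and known to agent $i$. The function $\psi$ is differentiable and convex–concave, and $F=\mathrm{col}(\nabla_x\psi,-\nabla_y\psi)$ is $\ell$-Lipschitz for some $\ell>0$. Agent $i$ can evaluate its block $F_i$ from $p_i$ and the strategies it observes.

*Assumption 3:* The game has a Nash equilibrium, that is, a saddle point of $U$ on the set defined by (2).

*Remark 1:* The model of [5] also permits nonsmooth coupling of rivals and private costs that depend on all allies, and it uses $A_e$ at one end only. Remark 3 shows that costs depending on all allies rule out short messages. Unlike [5], we need no bound on subgradients.

*Definition 1:* In a *stationary protocol of dimension $q$*, agent $i$ has a state in a Euclidean space of any finite dimension, and $p_i$ is part of that state. At each step it sends, on each outgoing edge of its coalition, a vector in $\mathbb R^q$ computed from its state. It computes its next state from its current state, the received messages and the observed strategies. These maps do not depend on time. The maps and the initial state may depend on the graphs, the agreements, $\ell$ and the agent's own cost data, but not on the cost data of others.

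The lower bounds use the following games.

*Definition 2:* Let $S$ be a nonempty proper subset of $\mathcal V_1$, and let $\mathcal P$ be a nonempty set of pairs with exactly one end in $S$. Give each $e\in\mathcal P$ a block of $r$ coordinates of $\mathbb R^d$, so that pairs sharing an agent have disjoint blocks. The *test game* $(S,\mathcal P)$ has a parameter $\theta=\mathrm{col}(\theta_e)\in\mathbb R^P$, where $P=r|\mathcal P|$, and is defined as follows.

- The ends of each $e\in\mathcal P$ must agree on its block. There are no other agreements.
- The costs are $\psi=0$ and $h_i=\frac12\|p_i-t_i\|^2$. If $i\in S$ is an end of $e\in\mathcal P$, then $t_i$ equals $2\theta_e$ on the block of $e$. All other entries of the $t_i$ are zero.
- Coalition $\mathcal V_2$ plays its dominant strategy $y=0$ throughout, so it relays nothing for its rival.

The *output* $o\in\mathbb R^P$ lists, for each $e\in\mathcal P$, the block of $e$ in the strategy of the end outside $S$. Thus only agents in $S$ know entries of $\theta$, while $o=\theta$ at the equilibrium.

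A protocol is *linear* on a test game if its maps and initial states are linear in the states, the messages and $\theta$.

## IV. Main Results

### A. A Protocol With Short Messages

Let $q\ge q_0:=\max\{2r,\lceil r\rho\rceil\}$, and set
$$J=\Big\lfloor\frac q{q_0}\Big\rfloor,\quad N=\Big\lceil\frac mJ\Big\rceil,\quad \kappa=\frac mN,\quad \varepsilon=\frac1{64mN},\quad \gamma=\frac\varepsilon5.\tag{3}$$
For the agreement (2), define $a_{i,e}(p_i)=A_ep_i-b_e$ and $a_{j,e}(p_j)=A_ep_j$, so that it reads $a_{i,e}=a_{j,e}$. Write $F_i(k)=F_i(p(k))$. Every agent $i$ runs
$$p_i(k+1)=\arg\min_{p_i}\Big\{h_i(p_i)+\langle2F_i(k)-F_i(k-1),p_i\rangle+2\ell\|p_i-p_i(k)\|^2+\tfrac12\sum_{e\ni i}\|a_{i,e}(p_i)-w_{i,e}(k)\|^2\Big\},\tag{4a}$$
$$u_{i,e}(k)=2a_{i,e}(p_i(k+1))-w_{i,e}(k),\tag{4b}$$
$$\Delta v'_{i,e}=\gamma(u_{i,e}-v'_{i,e}),\qquad \Delta v_{i,e}=\gamma(v'_{i,e}-v_{i,e}).\tag{4c}$$
If $(j,i)$ is an edge and $e=\{i,j\}$, then $j$ sends $v_{j,e}$ and $i$ sets $w_{i,e}=v_{j,e}$. If $e$ is one-way, it remains to give $j$ an approximation $w_{j,e}$ of $v_{i,e}$.

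For this purpose we choose cycles offline. Apply Lemma 1 with lower bound $r$ on the edges of one-way pairs, lower bound $0$ on the others, and upper bound $q_0-r$ everywhere. Its condition is
$$r\,(\mathrm{cut}(S)-\mathrm{out}(S))\le(q_0-r)\,\mathrm{out}(S),$$
which holds because $q_0\ge r\rho$.

For each one-way pair $e$ with edge $(j,i)$, assign the rows of $e$ to different cycles through $(j,i)$. Then replace each cycle by $J$ copies, share its assignments evenly among them, and delete the copies that receive none. Each remaining cycle has between $1$ and $N$ assignments. It carries one scalar on each of its edges, so an edge carries at most $r+J(q_0-r)\le q$ numbers in total.

Agent $i$ is *active* on a cycle if a row is assigned to its incoming edge $(j,i)$ on that cycle. Its *input* $\sigma$ is then that row of $v_{i,e}$. On receiving the scalar $s$, it forms the *mismatch* $\phi=s-\sigma$ and updates four states:
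$$\Delta\xi=\phi,\qquad\kappa\Delta\eta=\phi+\varepsilon\xi-\eta,\qquad\Delta\xi'=\eta,\qquad\kappa\Delta\eta'=\eta+\varepsilon\xi'-\eta'.\tag{5}$$
It transmits $\eta'$, except that one active agent on each cycle transmits $-\eta'$. Agents that are not active relay the scalar with a delay of one step. Finally, the corresponding row of $w_{j,e}$ is the scalar $s$ that $j$ itself sends to $i$.

*Remark 2:* Agent $j$ never receives $\sigma$. The integrators in (5) cannot rest until every mismatch is zero, so feedback around the cycle steers $j$'s own transmission to $\sigma$. Different edges settle at different values, which is why one scalar per edge serves all active agents at once.

The *zero start* has all filter states equal to zero and $p(-1)=p(0)=0$.

*Theorem 1:* Let Assumptions 1–3 hold and $q\ge q_0$. Then (4)–(5) is a stationary protocol of dimension $q$. From every initial state it converges to a Lyapunov stable fixed point, whose strategies form a Nash equilibrium. From the zero start,
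$$U(\bar x(k),y^\circ)-U(x^\circ,\bar y(k))+\langle\lambda,\mathrm{res}(\bar p(k))\rangle\le\frac{2\ell\|p^\circ\|^2+320\,mN\big(\sum_e\|A_ep^\circ_{j(e)}\|^2+\|\lambda\|^2\big)}k\tag{6}$$
for all $k\ge1$, all $\lambda$, and all $p^\circ=\mathrm{col}(x^\circ,y^\circ)$ satisfying (2).

*Proof:* See the Appendix. ■

### B. The Least Message Dimension

*Theorem 2:* Suppose that a stationary protocol of dimension $q$ has one of the following properties on a test game $(S,\mathcal P)$.

a) Its maps are jointly continuous in the states, the messages and $\theta$. For each $\|\theta\|\le1$, it has a globally asymptotically stable fixed point at which $\|o-\theta\|<1$.

b) It is linear, and $\bar o(k)\to\theta$ for every $\theta$.

Then $q\ge r|\mathcal P|/\mathrm{out}(S)$.

*Proof:* See the Appendix. ■

*Corollary 1:* Let $\rho=\rho(\mathcal G_1)\ge2$ and $d\ge r\deg\mathcal G_1$. Dimension $\lceil r\rho\rceil$ suffices for all games satisfying Assumptions 1–3, with a protocol that has properties a) and b) on every test game. No smaller dimension allows a) or b) on every test game.

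*Proof:* On a test game, (4)–(5) is linear from the zero start. The equilibrium is unique, and so is its multiplier, since the costs are differentiable and the agreements are independent. The proof of Theorem 1 then shows that the fixed point is unique, hence globally asymptotically stable.

Conversely, let $S$ attain $\rho$, and let $\mathcal P$ consist of all pairs across $S$. These form a bipartite graph, which by König's theorem has a proper edge coloring with $\deg\mathcal G_1$ colors. Use one block for each color and apply Theorem 2. ■

*Remark 3:* The proof of Theorem 2 uses only that $\theta$ is private to $S$ and must be reproduced outside $S$. If costs may depend on all allies, one agent's cost can prescribe all the other strategies. On a directed cycle, a) or b) then forces $q\ge(m-1)d$, nearly the dimension used in [5].

### C. The Cost in Time

Let $\mathcal G_1$ be the cycle $1\to2\to\cdots\to m\to1$, with $m\ge4$ even. The *cycle game* is the test game in which $S$ is the set of even agents and $\mathcal P=\{\{1,2\},\{3,4\},\dots\}$. Let $\nu(k)$ be the message received by agent $1$, which is the message of agent $m$ plus a disturbance $\delta(k)$.

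*Definition 3:* Let $\Gamma\ge2$. A linear protocol for the cycle game is *$\Gamma$-bounded* if

- $\|\nu(k)\|\le\Gamma\|\theta\|$ for all $k$ when $\delta=0$, and
- the gain from $\delta$ to $(o,\nu)$ is at most $\Gamma$ when $\theta=0$.

It has *averaged convergence time* $T$ if, when $\delta=0$,
$$\|\bar o(k)-\theta\|\le\Big(\frac Tk+\frac14\Big)\|\theta\|\quad\text{for all }\theta\text{ and }k\ge1.\tag{7}$$

Condition (7) tolerates a permanent error. It follows from a relative error bound of $T/k$ or of $\sqrt{T/k}$.

*Theorem 3:* Every $\Gamma$-bounded linear stationary protocol of dimension $q$ with averaged convergence time $T$ on the cycle game satisfies
$$T\ge\max\Big\{\frac{3m}8,\ \frac{rm^2}{1200\,q\ln^2(3\Gamma)}\Big\}.\tag{8}$$
Conversely, let $q\ge2r$, and run (4)–(5) on $\mathcal V_1$ from the zero start with $q_0=2r$ and $\ell=1/4$. This protocol is $O(m^4)$-bounded and has $T=1600\,mN=O(m+rm^2/q)$.

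*Proof:* See the Appendix. ■

*Remark 4:* Stationarity is essential in Theorems 2 and 3. With a common clock, agents can share a link in time, and pipelining solves the cycle game in $O(m)$ steps with $q=r$. The algorithm of [5] is stationary when its step size is held constant, but not when it diminishes.

## V. Examples

The following values are consequences of the theorems, and no numerical experiment is involved.

*Directed cycles.* Here $\rho=2$. For $m\ge4$, an arc of two agents has one outgoing edge and two disjoint pairs across it. Hence the least dimension, in the sense of Corollary 1, is $2r$ for every $d\ge r$. Two planar formations of 100 agents on directed cycles ($r=d=2$) need 4 numbers per link, where [5] sends 200.

*Doubly stochastic weights.* Suppose, as in [5], that the graphs carry doubly stochastic weights, and let $w_{\min}$ be the least positive weight. The weight entering a set equals the weight leaving it, so at most $\mathrm{out}(S)/w_{\min}$ edges enter $S$. Thus $\rho\le1+1/w_{\min}$, regardless of $m$.

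*A bottleneck.* Join two directed cycles of $m/2$ agents by a perfect matching directed from the second to the first, and by one edge in the opposite direction. With $r=d$, Theorem 2 gives $q\ge md/2$. On this graph, full estimates are within a factor of two of the least dimension.

## VI. Conclusion

When allies are coupled only by edge agreements, a cut ratio bounds the message dimension that stationary protocols need, and the bound is exact under the conditions of Corollary 1. For polynomially bounded linear protocols on the cycle game with $2r\le q\le rm$, the optimal product $qT$ is $rm^2$ up to a factor $O(\log^2m)$. We have not determined the exact dimension for general graphs when $\rho<2$ or $d$ is small. The logarithmic factor and time bounds for nonlinear protocols also remain open.

## Appendix

Two lemmas on the links precede the proofs of the theorems. Put $H=2/\varepsilon^2=2/(25\gamma^2)$.

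*Lemma 3:* The state matrix of each cycle is Schur. The transfer matrix $E(z)$ from its inputs to its mismatches satisfies $\|E(z)\|\le H|z-1|^2$ for $|z|=1$.

*Proof:* Let the cycle have $n\le N$ active agents and $n'\le m$ relays. Put $t=z-1$, $\alpha=1/(8m)$ and $\beta=1/(8N)$, so that $\varepsilon=\alpha\beta$ and $\kappa=\beta/\alpha\ge1$. By (5), the transfer function from $\phi$ to $\eta'$ is
$$c(z)=\Big(\frac{1+\varepsilon/t}{1+\kappa t}\Big)^2 .$$
Expanding, and using $2\,\mathrm{Re}\,t=|z|^2-1-|t|^2$, gives
$$|1+\kappa t|^2-|1+\varepsilon/t|^2=\kappa\Big(1-\frac{\alpha^2}{|t|^2}\Big)\big(|z|^2-1+(\kappa-1)|t|^2+\varepsilon\big).\tag{9}$$
Hence, for $|z|\ge1$, we have $|c|<1$ if $|t|>\alpha$, and $|c|>1$ if $0<|t|<\alpha$.

Suppose that $\alpha^2/2\le|t|^2\le3\alpha^2/2$. Then $|\varepsilon/t|$ and $|\kappa t|$ are at most $3\beta/2$, and $|t|\le3\alpha/2$. Since $|\arg(1+\zeta)|\le\pi|\zeta|/2$ for $|\zeta|<1$, every real $\tau\in[0,m]$ satisfies
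$$|\arg(z^{-\tau}c^n)|\le\frac\pi2\cdot\frac32(4N\beta+m\alpha)<\frac\pi2.\tag{10}$$

The characteristic polynomial of the cycle is a constant multiple of $f_{n'}$, where
$$f_\tau(z)=z^\tau t^{2n}(1+\kappa t)^{2n}+(t+\varepsilon)^{2n}.$$
We have $f_\tau(1)\ne0$, and any other zero with $|z|\ge1$ satisfies $z^{-\tau}c^n=-1$. So the zeros of $f_{n'}$ with $|z|\ge1$ lie in the region $\{|z|\ge1,\ |t|\le\alpha\}$, near which every $f_\tau$ is analytic.

For $\tau\in[0,m]$, there is no zero on the boundary of this region. On $|t|=\alpha$ this follows from (10), and on the rest from $|z|=1$ and $|c|>1$. Also, $f_0$ has no zero inside, because $|c|>1$ there. By the argument principle, $f_{n'}$ has none either. The matrix is therefore Schur.

Next, $E=-(I-cQ)^{-1}$, where $Q(z)$ is the cyclic shift of the active agents, weighted by the signs and relay delays. On $|z|=1$, the matrix $Q$ is unitary and $Q^n=-z^{-n'}I$. It thus suffices to prove $|t|^2|1-\omega c|\ge\varepsilon^2/2$ for $t\neq0$ and each eigenvalue $\omega$ of $Q$.

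With $X=\kappa(\kappa-1)|t|^2$, we have $|1+\kappa t|^2=1+X$, and (9) gives
$$|t|^2\,\big|1-|c|\big|=\big||t|^2-\alpha^2\big|\,\frac{X+\beta^2}{X+1}\ge\beta^2\big||t|^2-\alpha^2\big|.$$
This settles the case $\big||t|^2-\alpha^2\big|\ge\alpha^2/2$. Otherwise, $(\omega c)^n=-z^{-n'}c^n$ and (10) imply $|\arg(\omega c)|\ge\pi/(2n)$. Then $|1-\omega c|\ge\sin(\pi/(2n))\ge1/n\ge\beta^2$, while $|t|^2\ge\alpha^2/2$. ■

Stack the vectors indexed by $(i,e)$ into $u,v',v,w$ and $a(p)$, and let $B$ be the linear part of $a$. Let $\Pi$ be the permutation that exchanges the two ends of each pair. The *link state* consists of $v'$, $v$ and the states of the cycles. Its *rest state for $v^\circ$* has $v'=v=v^\circ$, with each cycle at its unique equilibrium for the resulting inputs. Below, $C$ denotes constants independent of time and of the initial state.

*Lemma 4:* Let $D_K=\sum_{k<K}(\|\Delta v'(k)\|^2+\|\Delta v(k)\|^2)$. For every sequence $u$, every $v^\circ$ and every $K\ge1$,
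$$\sum_{k<K}\big(\|u(k)-v^\circ\|^2-\|w(k)-\Pi v^\circ\|^2\big)\ge\frac{\|v'(K)-v^\circ\|^2+\|v(K)-v^\circ\|^2}{2\gamma}+\frac{D_K}{2\gamma^2}-E_0.$$
Here $E_0=2\|v^\circ\|^2/\gamma$ for the zero start. In general, $E_0\le Cd_0^2$, where $d_0$ is the distance of the initial link state from the rest state for $v^\circ$.

*Proof:* Put $\tilde u=u-v^\circ$, $\tilde v'=v'-v^\circ$, $\tilde v=v-v^\circ$ and $\tilde w=w-\Pi v^\circ$. Let $R_0$ denote terms that vanish for the zero start and are at most $Cd_0^2$ in general.

The first recursion in (4c) gives
$$\|\tilde u\|^2-\|\tilde v'\|^2=\gamma^{-1}\Delta\|\tilde v'\|^2+(1-\gamma)\gamma^{-2}\|\Delta v'\|^2.$$
Adding the same identity for the second recursion and summing yields
$$\sum_{k<K}(\|\tilde u\|^2-\|\tilde v\|^2)=\frac1\gamma\Big[\|\tilde v'\|^2+\|\tilde v\|^2\Big]_0^K+\frac{1-\gamma}{\gamma^2}D_K.\tag{11}$$

Place each state $\xi$ of (5) at the entry of $w$ that it serves, with zeros elsewhere. Then $w=\Pi v+\Delta\xi$. Let $\chi$ be the state of the cycles minus their equilibrium for the current inputs $\sigma$. It obeys a Schur recursion driven by $\Delta\sigma$. Every equilibrium of (5) has $\phi=\eta=0$ and hence $\xi=0$, so the states $\xi$ are entries of $\chi$.

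The transfer matrix from $\Delta\sigma$ to $\xi$ is $E(z)/(z-1)^2$. It is strictly proper, and its gain is at most $H$ by Lemma 3. The same system maps $\Delta^2\sigma$ to $\Delta\xi$. Since $\sigma$ is a subvector of $v$ and $\Delta^2v=\gamma(\Delta v'-\Delta v)$, we obtain
$$X_K:=\sum_{k\le K}\|\xi\|^2\le2H^2D_K+R_0,\qquad Y_K:=\sum_{k<K}\|\Delta\xi\|^2\le4H^2\gamma^2D_K+R_0.\tag{12}$$

Summation by parts and Young's inequality give
$$\begin{aligned}\sum_{k<K}(\|\tilde w\|^2-\|\tilde v\|^2)&=2\big[\langle\Pi\tilde v,\xi\rangle\big]_0^K-2\sum_{k<K}\langle\Pi\Delta v(k),\xi(k+1)\rangle+Y_K\\&\le\frac{\|\tilde v(K)\|^2}{2\gamma}+2\gamma\|\xi(K)\|^2+\frac{D_K}{4\gamma^2}+4\gamma^2X_K+Y_K+R_0.\end{aligned}$$
Telescoping shows $\|\xi(K)\|^2\le\|\xi(0)\|^2+2\sqrt{X_KY_K}$, so $2\gamma\|\xi(K)\|^2\le2\gamma^2X_K+2Y_K+R_0$. By (12),
$$6\gamma^2X_K+3Y_K\le24H^2\gamma^2D_K+R_0\le0.16\,\gamma^{-2}D_K+R_0.$$
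Therefore
$$\sum_{k<K}(\|\tilde w\|^2-\|\tilde v\|^2)\le\frac{\|\tilde v(K)\|^2}{2\gamma}+\frac{0.41}{\gamma^2}D_K+R_0.$$
Subtract this from (11) and use $\gamma\le1/320$. ■

### Proof of Theorem 1

*Step 1: An energy inequality.* For an arbitrary initial state, the stored gradient equals $F(p(k-1))$ after one step. The update is continuous, so we may restart time there without affecting convergence or stability.

Fix $p^\circ$ satisfying (2) and a vector $\lambda$. Let $\Lambda$ have the entries $\lambda_e$ at $(i,e)$ and $-\lambda_e$ at $(j(e),e)$. Then
$$\Pi\Lambda=-\Lambda,\qquad\Pi a(p^\circ)=a(p^\circ),\qquad\langle\Lambda,a(p)\rangle=\langle\lambda,\mathrm{res}(p)\rangle.$$
Put $v^\circ=a(p^\circ)+\Lambda$, $\tilde p=p-p^\circ$ and $G_k=F(p(k))-F(p(k-1))$. Define the convex function
$$\mathrm{gap}(p)=U(x,y^\circ)-U(x^\circ,y)+\langle\lambda,\mathrm{res}(p)\rangle.$$

Let $h=\sum_ih_i$. By (4a), some $g\in\partial h(p(k+1))$ satisfies
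$$g+F(p(k+1))+G_k-G_{k+1}+4\ell\Delta p(k)+B^\top\big(a(p(k+1))-w(k)\big)=0.\tag{13}$$
We take the inner product with $\tilde p(k+1)$. Convexity–concavity gives
$$\langle g+F(p(k+1)),\tilde p(k+1)\rangle\ge U(x(k+1),y^\circ)-U(x^\circ,y(k+1)).$$
By (4b), $\tilde u(k)=2B\tilde p(k+1)-\tilde w(k)$. Hence the last term of (13) contributes
$$\tfrac14(\|\tilde u(k)\|^2-\|\tilde w(k)\|^2)+\langle\lambda,\mathrm{res}(p(k+1))\rangle.$$
For the remaining terms, use
$$2\langle\Delta p(k),\tilde p(k+1)\rangle=\|\tilde p(k+1)\|^2-\|\tilde p(k)\|^2+\|\Delta p(k)\|^2,$$
$$\langle G_k,\Delta p(k)\rangle\ge-\tfrac\ell2(\|\Delta p(k-1)\|^2+\|\Delta p(k)\|^2).$$
With
$$\Phi_k=2\ell\|\tilde p(k)\|^2-\langle G_k,\tilde p(k)\rangle+\tfrac\ell2\|\Delta p(k-1)\|^2\ge\ell\|\tilde p(k)\|^2,$$
the result is
$$\Phi_{k+1}-\Phi_k+\ell\|\Delta p(k)\|^2+\mathrm{gap}(p(k+1))+\tfrac14(\|\tilde u(k)\|^2-\|\tilde w(k)\|^2)\le0.$$
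Summing and applying Lemma 4 gives
$$\Phi_K+\sum_{k<K}\big(\ell\|\Delta p(k)\|^2+\mathrm{gap}(p(k+1))\big)+\frac{\|\tilde v'(K)\|^2+\|\tilde v(K)\|^2}{8\gamma}+\frac{D_K}{8\gamma^2}\le\Phi_0+\frac{E_0}4.\tag{14}$$

*Step 2: The rate.* For the zero start, $\Phi_0=2\ell\|p^\circ\|^2$. Since $a(p^\circ)\perp\Lambda$,
$$\|v^\circ\|^2=2\sum_e\|A_ep^\circ_{j(e)}\|^2+2\|\lambda\|^2.$$
Now (14), Jensen's inequality and $1/\gamma=320\,mN$ give (6).

*Step 3: Convergence.* Call $(p^\circ,\lambda)$ a KKT pair if $p^\circ$ satisfies (2) and $0\in\partial h(p^\circ)+F(p^\circ)+B^\top\Lambda$. The costs are finite and the constraints affine, so the Nash equilibria are exactly the first components of KKT pairs. In particular, a KKT pair exists.

For any KKT pair, $p^\circ$ minimizes the gap, so $\mathrm{gap}\ge\mathrm{gap}(p^\circ)=0$. Consider the state formed by $p^\circ$, $F(p^\circ)$ and the rest state for $v^\circ$. By (14) and $\|\chi(K)\|\le C(\|\chi(0)\|+\sqrt{D_K})$, it is a Lyapunov stable fixed point.

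The same estimates show that every trajectory is bounded and that $\Delta p$, $\Delta v'$ and $\Delta v$ tend to zero. Hence $\chi$, $u-v'$, $v'-v$ and $w-\Pi v$ tend to zero as well.

Let $(p^\ast,v^\ast)$ be a cluster point of $(p,v)$. By (4b), $v^\ast+\Pi v^\ast=2a(p^\ast)$. So $p^\ast$ satisfies (2), and $\Lambda^\ast=v^\ast-a(p^\ast)$ satisfies $\Pi\Lambda^\ast=-\Lambda^\ast$. Since $\partial h$ has a closed graph, (13) gives $0\in\partial h(p^\ast)+F(p^\ast)+B^\top\Lambda^\ast$. The trajectory thus has the stable fixed point of a KKT pair as a cluster point, and must converge to it. ■

### Proof of Theorem 2

Let $\mu$ be the vector of messages leaving $S$. Suppose that its dimension $q\,\mathrm{out}(S)$ is smaller than $P$.

*Case a).* Write the closed loop of $\mathcal V_1$ as $z(k+1)=\mathcal F(z(k),\theta)$, with unique fixed point $z_\theta$. By Lemma 2, any small ball around $z_\theta$ contains a fixed point for all nearby parameters. Hence $z_\theta$ is continuous in $\theta$, and some open ball $\mathcal B$ contains $z_\theta$ for all $\|\theta\|\le1$.

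On $\mathcal D=\mathcal B\times\{\|\theta\|<1\}$, consider
$$\Psi(z,\theta)=\big(z-\mathcal F(z,\theta),\ o(z)\big).$$
Deform the second component linearly into $\theta$. A zero on the boundary would have $z=z_\theta$ and $\|\theta\|=1$, which $\|o(z_\theta)-\theta\|<1$ excludes. Then deform the first component through $z-\mathcal F(z,\tau\theta)$, with $\tau$ going from $1$ to $0$. During this deformation the only zero is $(z_0,0)$. By Lemma 2, $\Psi$ has degree one. Every continuous map uniformly close to $\Psi$ therefore has a zero in $\mathcal D$.

Let $z'\in\mathbb R^{n}$ be the state of the agents outside $S$. The components of $\Psi$ that belong to $z'$ and to $o$ have the form $\Theta(z',\mu(z,\theta))$, where
$$\Theta:\mathbb R^{n+q\,\mathrm{out}(S)}\to\mathbb R^{n+P}$$
is continuous. Approximate $\Theta$ uniformly by a polynomial map on the relevant compact set. The image of that map has measure zero, so after an arbitrarily small translation it misses the origin. This produces maps arbitrarily close to $\Psi$ without zeros, a contradiction.

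*Case b).* Define $X(\zeta)$ by $X(\zeta)\theta=(1-\zeta)\sum_{k\ge0}o(k)\zeta^k$. Since $\bar o(k)\to\theta$, the matrix $X$ is analytic for $|\zeta|<1$. Cesàro convergence implies Abel convergence, so $X(\zeta)\to I$ as $\zeta\uparrow1$.

The agents outside $S$ form a linear time-invariant system that starts at zero and is driven by $\mu$. Near $\zeta=0$, the matrix $X(\zeta)$ therefore factors through a space of dimension less than $P$. So $\det X$ vanishes identically, a contradiction. ■

### Proof of Theorem 3

Here $P=rm/2$. Put $L=\ln(3\Gamma)>1$.

*Step 1: The delay bound.* The parameter of agent $2$ cannot affect agent $1$ up to time $m-2$. Applying (7) at that time, with the other parameters zero, gives $T\ge3(m-2)/4\ge3m/8>1$. If $P\le120qL$, this already implies (8). We therefore assume $P>120qL$.

*Step 2: A determinant identity.* Let hats denote generating functions in $\zeta$. Define matrices $X,Y,Z,R$ by
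$$(1-\zeta)\hat o=X\theta,\quad(1-\zeta)\hat\nu=Y\theta\qquad(\delta=0),$$
$$\hat o=Z\hat\delta,\quad\hat\nu=R\hat\delta\qquad(\theta=0).$$
By Definition 3, all four are analytic in the unit disk, with
$$\|\mathrm{col}(Z,R)\|\le\Gamma,\qquad\|Y\|\le\Gamma\frac{|1-\zeta|}{1-|\zeta|}.$$
A disturbance needs $m$ steps to return, so $R=I+O(\zeta^m)$.

Now open the cycle at the edge $(m,1)$ and regard $\nu$ as an input. Agent $2l-1$ then depends only on $\nu$ and on the parameters of agents $2,4,\dots,2l-2$. Hence, near $\zeta=0$,
$$\hat o=(1-\zeta)^{-1}W(\zeta)\theta+V(\zeta)\hat\nu,$$
where $W$ is strictly block lower triangular. It follows that $Z=VR$ and $X=W+ZR^{-1}Y$. Taking a Schur complement gives
$$\det M=\det R\,\det(I-W)=\det R,\qquad M:=\begin{bmatrix}I-X&-Z\\Y&R\end{bmatrix}.\tag{15}$$
By analyticity, $\det M=\det R$ throughout the disk.

*Step 3: Fast convergence makes $\det R$ small near one.* Let $\Sigma_k\theta=k(\bar o(k)-\theta)$, so that $\|\Sigma_k\|\le T+k/4$ by (7). Since $o(0)=0$,
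$$X-I=-(1-\zeta)I+(1-\zeta)^2\sum_{k\ge1}\Sigma_k\zeta^k.$$
Put $\alpha=1/(10T)$ and $\zeta_1=1-\alpha$. If $|\zeta-\zeta_1|\le\alpha/8$, then $|1-\zeta|\le9\alpha/8$ and $1-|\zeta|\ge7\alpha/8$. For such $\zeta$,
$$\|I-X\|\le\frac9{80}+\frac{81}{560}+\frac{81}{196}<\frac34,\qquad\|M\|\le\frac34+\frac{9\Gamma}7+\Gamma\le3\Gamma.$$
The matrix $M$ has order $P+q$, and it differs from $\mathrm{blockdiag}(I-X,0)$ by a matrix of rank at most $2q$. So all but $2q$ of its singular values are at most $3/4$. By (15),
$$|\det R(\zeta)|\le e^{2qL}(3/4)^{P-q}\qquad\text{for }|\zeta-\zeta_1|\le\alpha/8.\tag{16}$$

*Step 4: Delay keeps $\det R$ large further inside.* Put $\beta=\max\{2\alpha,\,1-e^{-L/m}\}$ and $\zeta_0=1-\beta$. The Schwarz lemma gives $\|R(\zeta_0)-I\|\le(\Gamma+1)\zeta_0^m\le1/2$. Hence $|\det R(\zeta_0)|\ge2^{-q}$.

Use the disk automorphism $b(\zeta)=(\zeta_1-\zeta)/(1-\zeta_1\zeta)$ as a new variable. Since $|\zeta-\zeta_1|\le2\alpha|b|/(1-|b|)$, inequality (16) holds for $|b|\le1/17$. On the whole disk, $|\det R|\le e^{2qL}$. Moreover,
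$$\frac13\le b(\zeta_0)=\frac{\beta-\alpha}{\alpha+\beta-\alpha\beta}\le e^{-\alpha/\beta}.$$
Hadamard's three-circle theorem and $q<P/2$ now give
$$-q\ln2\le2qL-(P-q)\frac{\ln(4/3)}{\ln17}\cdot\frac\alpha\beta\le2qL-\frac{P\alpha}{20\beta}.$$
Thus $P\alpha/\beta\le60qL$. As $P>120qL$, we cannot have $\beta=2\alpha$, so $\beta\le L/m$. Therefore
$$T=\frac1{10\alpha}\ge\frac{Pm}{600qL^2},$$
which proves (8).

*Step 5: The matching protocol.* The KKT pair of the cycle game satisfies $\|p^\circ\|^2=2\|\theta\|^2$ and $\sum_e\|A_ep^\circ_{j(e)}\|^2=\|\lambda\|^2=\|\theta\|^2$. Its gap function is $\frac12\|p-p^\circ\|^2$. So (6) yields $\|\bar o(k)-\theta\|^2\le5\|\theta\|^2/(\gamma k)$, and (7) holds with $T=5/\gamma=1600\,mN$.

It remains to bound $\Gamma$. The edge $(m,1)$ carries only cycle signals. They reappear, after at most $m$ relay steps, as distinct entries of $w$.

Let $\theta=0$. On the constrained block, (4a) reads $3p_i(k+1)=p_i(k)+w_{i,e}(k)$. The maps from $w$ to $p$ and to $u$ are therefore $1/(3z-1)$ and $(1-z)/(3z-1)$, each of gain $1/2$. Without disturbance, the map from $u$ to $w$ has gain at most $1$, by Lemma 4 with $v^\circ=0$.

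A disturbance changes the mismatches as a delayed change in the input of the next active agent would. By Lemma 3, this has gain at most $4H$. Hence $\|w\|_{\ell_2}\le\frac12\|w\|_{\ell_2}+4H\|\delta\|_{\ell_2}$ on every finite horizon. The gain from $\delta$ to $(o,\nu)$ is thus at most $12H=O(m^4)$.

Finally, let $\delta=0$. Then (14) gives $\|v(k)\|=O(\|\theta\|)$ and $D_K=O(\gamma\|\theta\|^2)$, with absolute constants. By (12), $\|\Delta\xi(k)\|^2=O(\|\theta\|^2/\gamma)$. Since $w=\Pi v+\Delta\xi$,
$$\|\nu(k)\|^2\le\sum_{l=0}^m\|w(k+l)\|^2=O(m^3\|\theta\|^2).$$
The protocol is therefore $O(m^4)$-bounded. ■
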